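# Risk-Seeking Reinforcement Learning via Temperature Hedging: Sharp Minimax Limits for EVaR

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganguly et al. (2025) optimize the right-tail Entropic Value at Risk (EVaR) of the return over stationary stochastic policies and prove asymptotic convergence. We determine how well any method can maximize this objective from $n$ episodes. We consider finite episodic MDPs with returns in $[0,1]$ and a confidence level $\alpha$ with $L=\log(1/\alpha)\ge1$. When the MDP is known, Markov policies lose nothing. When it must be learned, they can be far from optimal. For fixed problem size and $n\to\infty$, the minimax regret of learners that return a Markov policy is at most $(L/4+o(1))/\log n$, and the factor $1/4$ becomes sharp as the horizon grows. For unrestricted policies and horizons of at least $\sqrt L+3$, the constant $L/4$ falls to
$$\tfrac12\log\frac{L}{2\pi\log L}+o(1)\qquad(L\to\infty),$$
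with matching upper and lower bounds. This constant is attained by drawing the temperature of an exponential utility at random, once per episode. Under the same horizon condition, we also find the minimax regret up to universal factors whenever $n$ exceeds a polynomial in the problem size and $1/\alpha$.

## 1 Introduction

A risk-seeking agent values a policy by its best outcomes, which are often the ones it has seen least. Suppose that one policy always returns $0$, while another returns $1$ with probability $1/(n\log n)$ and $0$ otherwise. With high probability, $n$ episodes do not distinguish them. Yet their EVaR values differ by about $\log(1/\alpha)/\log n$.

This example limits how accurately a policy can be evaluated. It does not determine how good a policy can be learned, because a randomized policy may do well whether or not the unseen outcome exists. We show that such hedging improves the dependence on $\log(1/\alpha)$ exponentially, and that this gain is unavailable to Markov policies.

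**Risk Measures:** For $\alpha\in(0,1)$, put $L=\log(1/\alpha)$. The right-tail EVaR of a bounded random variable $X$ with law $\mathbb P$ is (Ahmadi-Javid, 2012)
$$\mathrm{EVaR}_\alpha[X]=\inf_{x>0}x\big(\log\mathbb E\,e^{X/x}+L\big)=\sup\{\mathbb E_{\mathbb Q}X:\mathrm{KL}(\mathbb Q\|\mathbb P)\le L\}.\tag{1}$$
We call $x$ the *temperature*. EVaR is positively homogeneous in $X$ and is at most the essential supremum of $X$. As an infimum of concave functions of $\mathbb P$, it is concave in $\mathbb P$.

**Problem Statement:** An MDP has $S$ states, $A$ actions, horizon $T$, a fixed initial state, kernels $P_t(s'|s,a)$ and rewards $r_t(s,a,s')$. The return of a trajectory $\tau$ is $R(\tau)=\sum_{t<T}r_t(s_t,a_t,s_{t+1})$. Any discount factor is absorbed into $r_t$. The following assumption holds throughout.

**Assumption 1.** *We have $S\ge3$, $A\ge2$, $T\ge2$ and $L\ge1$. Rewards are nonnegative, and $R(\tau)\le1$ for every trajectory that has positive probability under some policy.*

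We compare three classes of policies:

- $\Pi_{\rm M}$ consists of the randomized Markov policies $\pi_t(a|s)$.
- $\Pi_{\rm mix}$ consists of finite mixtures of Markov policies, with one component drawn at the start of the episode.
- $\Pi_{\rm H}$ consists of all randomized history-dependent policies, and includes the mixtures.

In each case $\mathbb P_\pi(\tau)=\pi(\tau)P(\tau)$, where $P(\tau)$ is the product of the transition probabilities and $\pi(\tau)\in[0,1]$ depends only on the policy. Define
$$G_\pi(x)=x\big(\log\mathbb E_\pi e^{R/x}+L\big),\qquad J(\pi)=\inf_{x>0}G_\pi(x),\qquad J^*=\sup_{\pi\in\Pi_{\rm H}}J(\pi).$$
All the randomness of the policy is part of the return distribution. For a mixture with weights $w_j$, this gives
$$G_\pi(x)=x\log\sum_jw_je^{G_{\pi_j}(x)/x}.\tag{2}$$

A learner observes $n$ full episodes, choosing its actions adaptively in any way, and returns a policy $\hat\pi$. The minimax regret for the output class $\Pi$ is
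$$\mathcal R_n(\Pi)=\inf_{\text{learners with }\hat\pi\in\Pi}\ \sup_{\text{MDPs}}\ \mathbb E\big[J^*-J(\hat\pi)\big].$$
We write $\ell=\log n$. In the expression $2\pi$, the symbol $\pi$ always denotes the number.

**Related Literature:** Ganguly et al. (2025) estimate $J$ by multi-timescale stochastic approximation and ascend it over stationary stochastic policies. Their analysis confines the temperature to an interval $[x_{\min},x_{\max}]$, and the constants in their estimation bounds are exponential in $1/x_{\min}$. We impose no such interval. Our lower bounds carry over to their time-homogeneous discounted model by including time in the state and dividing $r_t$ by $\gamma^t$.

The closest statistical results concern evaluation and risk aversion. Duchi & Namkoong (2021) and Li (2026) derive lower bounds for estimating divergence-robust expectations from rare atoms, a device that we also use. Li shows that estimating (1) to accuracy $\varepsilon$ takes $e^{\Theta(L/\varepsilon)}$ samples, up to polynomial factors. Chávez & Li (2026) bound the sample complexity of *minimizing* such functionals of the cost in MDPs. Ahmadipour & Garivier (2025) study identification of the arm with the smallest EVaR. For exponential utility at one given temperature, Essakine & Vernade (2026) prove tight exponential bounds.

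In planning, the exponential Bellman recursion goes back to Howard & Matheson (1972). Hau et al. (2023) and Marthe et al. (2025) search over its temperatures to optimize other risk criteria. Xia et al. (2023) use a saddle-point argument to characterize the randomization needed for risk-seeking CVaR, and our Lemma 2 is in the same spirit.

Our exploration step follows the layered scheme of Qiao et al. (2022). Mixing over a one-parameter family at half a logarithm's cost is a classical idea in universal coding (Shtarkov, 1987; Rissanen, 1996). Here the family is the set of supporting lines of an arbitrary, possibly nonsmooth, convex function.

**Our Contribution:** Let $c_0(L)=\frac12\log\frac{L}{2\pi\log L}$ for $L>1$. Under Assumption 1 we prove three results.

1. For fixed $S,A,T,\alpha$, all limit points of $\mathcal R_n(\Pi_{\rm M})\log n$ lie between $\frac L4\big(1-3\sqrt{L/(T-1)}\big)$ and $\frac L4$ (Theorem 2).
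2. If $T\ge\sqrt L+3$, the corresponding limit points for $\Pi_{\rm mix}$ and $\Pi_{\rm H}$ equal $c_0(L)+o(1)$ as $L\to\infty$ (Theorem 3).
3. If $T\ge\sqrt L+3$ and $n\ge(SAT/\alpha)^C$ for a universal $C$, then up to universal factors (Theorem 4)
$$\mathcal R_n(\Pi_{\rm H})\asymp\frac1{\log n}\Big(\log(1+L)+L\min\Big\{1,\frac{T\log A}{\log n}\Big\}\Big).$$

The first two results identify the base of the exponential in the sample complexity as the target regret $\varepsilon$ tends to $0$. For long fixed horizons, Markov output requires roughly $(\alpha^{-1/4})^{1/\varepsilon}$ episodes. For unrestricted output and small $\alpha$, the base $\alpha^{-1/4}$ is replaced by $(1+o(1))\sqrt{L/(2\pi\log L)}$. Learning a near-optimal policy is then exponentially cheaper than evaluating a given one. To our knowledge, neither these constants nor the separation was known.

## 2 Proposed Method

The data support estimates of $G_\pi(x)$ only at temperatures above roughly $1/\log n$. Below that level, an unseen reward can make $G_\pi$ rise steeply, starting at an unknown temperature. We first estimate the visible part of the MDP and then construct a policy that is good wherever this rise begins.

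### 2.1 EVaR Estimation

Set
$$\eta=\ell^{-2},\quad n_0=\Big\lfloor\frac n{SAT}\Big\rfloor,\quad m=\frac{72T^2}{\eta^2}\log(4S^2ATn),\quad\delta=\frac{4mS^2AT}{n_0},\quad\hat\ell=\log\frac{\eta\alpha}{\delta},\quad x_0=\frac1{\hat\ell}.$$
Then $0\le\ell-\hat\ell=O(\log(SAT\ell/\alpha))$. In this section $n\ge(SAT/\alpha)^C$, where the universal constant $C$ is large enough that $\hat\ell\ge\ell/2$ and $\eta,\delta\le1/10$.

We build a substochastic model $\hat P$ one layer at a time. At layer $t$, for each pair $(s,a)$, choose a deterministic Markov policy that maximizes the mass reaching $s$ at time $t$ in the layers already built. Run it for $n_0$ fresh episodes, playing $a$ at time $t$. Call $(t,s,a,s')$ *kept* if it occurs at least $m$ times in these episodes. Let $\hat P_t(s'|s,a)$ be its empirical conditional frequency if it is kept, and $0$ otherwise. A trajectory is kept if all its transitions are.

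**Lemma 1.** *With probability at least $1-1/n$:*

1. *$e^{-\eta}\le\hat P(\tau)/P(\tau)\le e^\eta$ for every kept $\tau$;*
2. *$\mathbb P_\pi(\tau\text{ is not kept})\le\delta$ for every $\pi\in\Pi_{\rm H}$.*

The proof is in Appendix A.1. We work on this event. Every policy then has total mass at least $e^{-\eta}(1-\delta)\ge1/2$ in $\hat P$. Define
$$\hat G_\pi(x)=x\Big(\log\sum_\tau\pi(\tau)\hat P(\tau)e^{R(\tau)/x}+L\Big),\qquad\hat G^*=\max_\pi\hat G_\pi,\qquad g(u)=\min_{x\ge u}\hat G^*(x).$$

Each $\hat G_\pi$ is the perspective of a log-sum-exp function, so it is convex. Its derivative is $L-\sum_\tau Q(\tau)\log\frac{Q(\tau)}{\pi(\tau)\hat P(\tau)}\le L$, where $Q$ is the probability distribution proportional to $\pi\hat Pe^{R/x}$.

The maximum defining $\hat G^*(x)$ is attained by every Markov policy that uses only greedy actions in the recursion
$$Z_T=1,\qquad Z_t(s)=\max_a\sum_{s'}\hat P_t(s'|s,a)e^{r_t(s,a,s')/x}Z_{t+1}(s').\tag{3}$$
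Moreover,
$$\hat G^*(x)\ge x(L-\log2)\ge x/4.\tag{4}$$
Hence the minimum defining $g$ is attained, and $g$ is convex with slopes in $[0,L]$.

**Lemma 2.** *For every supporting line $l$ of $g$, some Markov policy satisfies $\hat G_\pi\ge l$ on $(0,\infty)$.*

*Proof.* Let $l$ have slope $\sigma\ge0$ and touch $g$ at $u$. Choose $z\ge u$ with $\hat G^*(z)=g(u)$. Since $l\le g\le\hat G^*$ and $l(z)\ge l(u)=\hat G^*(z)$, the line supports $\hat G^*$ at $z$.

Take $z_k\downarrow z$. Along a subsequence, a single deterministic policy $\pi^+$ is greedy in (3) at every $z_k$. By continuity it is greedy at $z$. Thus $\hat G_{\pi^+}(z_k)\ge l(z_k)$ with equality at $z$, so $\hat G_{\pi^+}'(z)\ge\sigma$. Approaching from the left gives a policy $\pi^-$ that is greedy at $z$ and has $\hat G'_{\pi^-}(z)\le\sigma$.

Interpolate linearly between the action probabilities of $\pi^-$ and $\pi^+$. Every policy on this path is Markov and greedy at $z$, and its derivative at $z$ varies continuously. One of them therefore has $l$ as its tangent at $z$. Convexity finishes the proof. $\square$

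**Corollary 1.** *In every MDP, $\sup_{\pi\in\Pi_{\rm M}}J(\pi)=J^*$.*

*Proof.* Apply Lemma 2 with $\hat P=P$. A supporting line at $u$ gives a Markov policy with $J(\pi)\ge g(u)-Lu\ge J^*-Lu$. Let $u\downarrow0$. $\square$

### 2.2 EVaR Optimization

For $c\ge0$, call $\pi$ a *$c$-hedge* if
$$\hat G_\pi(x)\ge g(\min\{x,x_0\})-cx_0\qquad\text{for all }x>0.\tag{5}$$
After a little uniform exploration is added, a hedge is nearly optimal in the true MDP.

**Lemma 3.** *Let $\pi$ be a $c$-hedge and let $D>0$. Suppose that $\tilde\pi(\tau)\ge\max\{e^{-\eta}\pi(\tau),\,e^{-D}/\eta\}$ for all $\tau$. Then*
$$J^*-J(\tilde\pi)\le\frac1{\hat\ell}\Big(c+\frac{LD}{\hat\ell+D}\Big)+10\eta.$$

*Proof.* Fix a policy $\pi'$ and a temperature $x>0$, and put $j=G_{\tilde\pi}(x)$. It suffices to bound $J(\pi')-j$. Since $J(\pi')\le1$, we may assume $j<1$. Then $x\le Lx\le j<1$. Lemma 1 gives $\hat G_\pi(x)\le j+2\eta x$, so
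$$g(\min\{x,x_0\})\le j+2\eta+cx_0.\tag{6}$$

Let $U(z)=\sum_{\tau\text{ not kept}}\mathbb P_{\pi'}(\tau)e^{R(\tau)/z}$ and $u=\min\{x_0,\,x(\hat\ell+D)/\hat\ell\}$. We claim that
$$U(z)\le\eta\alpha e^{j/z}\qquad\text{for all }z\ge u.\tag{7}$$
If $z\ge x_0$, then $U(z)\le\delta e^{\hat\ell}=\eta\alpha$, which suffices. Otherwise $\theta:=x/z\le\hat\ell/(\hat\ell+D)$. Since $\pi'(\tau)\le1\le\eta e^D\tilde\pi(\tau)$, we have $U(x)\le\eta e^D\alpha e^{j/x}$. Hölder's inequality gives
$$U(z)\le\delta^{1-\theta}U(x)^\theta\le\eta\alpha\,e^{\theta D-(1-\theta)\hat\ell}\,e^{j/z}\le\eta\alpha e^{j/z}.$$
This proves (7).

By the definition of $u$, we have $0\le u-\min\{x,x_0\}\le x_0D/(\hat\ell+D)$. The slope bound on $g$ and (6) yield
$$g(u)\le v:=j+2\eta+x_0\Big(c+\frac{LD}{\hat\ell+D}\Big).$$
If $v\ge1$ we are done. Otherwise choose $z\ge u$ with $\hat G^*(z)=g(u)$. By (4), $z\le4$. Splitting into kept and other trajectories gives
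$$\mathbb E_{\pi'}e^{R/z}\le(e^\eta+\eta)\,\alpha e^{v/z}\le e^{2\eta}\alpha e^{v/z}.$$
Therefore $J(\pi')\le G_{\pi'}(z)\le v+8\eta$. $\square$

By Lemma 2, constructing a hedge is a question about convex functions. The next two lemmas answer it, first for one line and then for a mixture of lines.

**Lemma 4.** *If $f$ is convex on $(0,\infty)$ with slopes in $[0,L]$, then some supporting line satisfies $l(x)\ge f(\min\{x,1\})-L/4$ for all $x>0$.*

*Proof.* Extend $f$ continuously to $0$ and let $\sigma=f(1)-f(0)$. A line $l$ of slope $\sigma$ supports $f$ at some $z\in(0,1)$. The convex function $f-l$ has the same value $\Delta\ge0$ at $0$ and $1$, so $f-l\le\Delta$ on $[0,1]$. The slope bounds give $\Delta\le\sigma z$ and $\Delta\le(L-\sigma)(1-z)$. Multiplying gives $\Delta^2\le L^2/16$. For $x>1$, use $l(x)\ge l(1)$. $\square$

**Lemma 5.** *There is a function $c(L)=O(\log(1+L))$, with $c(L)=c_0(L)+o(1)$ as $L\to\infty$, such that the following holds. If $f$ is convex on $(0,\infty)$ with slopes in $[0,L]$, then some probability vector $w$ on $\lceil L^2\rceil$ supporting lines $l_j$ satisfies*
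$$x\log\sum_jw_je^{l_j(x)/x}\ge f(\min\{x,1\})-c(L)\qquad\text{for all }x>0.$$

*Proof.* (Sketch) Choosing $w$ is a matrix game against the temperature. Answering the opponent's mixed strategy with the same strategy symmetrizes the payoff. After a change of variable, the symmetrized payoff dominates a Gaussian kernel, whatever the smoothness of $f$. Bounding the energy of this kernel gives the constant. The full proof is in Appendix A.2. $\square$

---

**Algorithm 1** Temperature hedging

1. Build $\hat P$ as in Section 2.1. If some policy has total mass below $1/2$, return the uniform policy.
2. Form $f(u)=g(x_0u)/x_0$.
3. *Markov output.* Take the line from Lemma 4 and its policy from Lemma 2. At each step, play a uniform action instead with probability $\eta/(2T)$.
4. *Mixture output.* Take the lines and weights from Lemma 5, and mix their policies from Lemma 2. With probability $\eta/2$, use the uniform policy for the whole episode instead.

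---

**Theorem 1.** *For $n\ge(SAT/\alpha)^C$, Algorithm 1 has expected regret at most*
$$\frac1{\hat\ell}\Big(c+\frac{LD}{\hat\ell+D}\Big)+\frac{10}{\ell^2}+\frac1n.$$
*For Markov output, $c=L/4$ and $D=T\log(2AT\ell^2)+\log(\ell^2)$. For mixture output, $c=c(L)$ and $D=T\log A+\log(2\ell^4)$.*

*Proof.* Supporting lines of $f$ rescale to supporting lines of $g$, and identity (2) also holds for $\hat G$. Lemmas 2, 4 and 5 therefore show that the policy before uniform exploration is a $c$-hedge.

Both forms of exploration give $\tilde\pi(\tau)\ge(1-\eta/2)\pi(\tau)\ge e^{-\eta}\pi(\tau)$. They also give $\tilde\pi(\tau)\ge(\eta/(2AT))^T$ and $\tilde\pi(\tau)\ge\eta A^{-T}/2$, respectively. In each case this equals $e^{-D}/\eta$. Apply Lemma 3 on the event of Lemma 1, and bound the regret by $1$ off that event. $\square$

**Remark.** A policy supplied by Lemma 2 for a line of slope $\sigma$ maximizes $\inf_x(\hat G_\pi(x)-\sigma x)$. This is the estimated EVaR at level $\alpha e^\sigma\ge\alpha$. The Markov learner thus optimizes a less risk-seeking objective than the one it is judged by.

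## 3 Lower Bounds and Minimax Results

We now construct environments that match Theorem 1. Within each family the reward function is fixed, so the bounds also apply when rewards are known.

### 3.1 Hidden Bonus

Take a *base* MDP with horizon $T-1$ and unnormalized return $Y\in[0,\bar Y]$. Write $\Gamma_\pi(x)=x(\log\mathbb E_\pi e^{Y/x}+L)$. Call a line $y+\sigma x$ with $\sigma\in[0,L]$ *attainable* if it lies below $\Gamma_\pi$ on $(0,\infty)$ for some policy $\pi$.

**Lemma 6.** *Let $\Pi\in\{\Pi_{\rm M},\Pi_{\rm H}\}$, let $F$ be a maximum of finitely many attainable lines, and let $\mu$ be a probability measure on $(0,1]$. Suppose that $\int(F-\Gamma_\pi)\,d\mu\ge v$ for every $\pi\in\Pi$. If $\ell\ge L$, then*
$$\mathcal R_n(\Pi)\ge\frac{1-1/\ell}{\ell+\bar Y}\Big(v-\frac{1+L\log\ell}{\ell}\Big).$$

*Proof.* For $u\in(0,1]$, form an MDP $\mathcal M_u$ by appending a last step. Independently of everything else, this step pays a bonus $\ell$ with probability $q=n^{-1/u}/\ell$. Divide all rewards by $\ell+\bar Y$. By independence and homogeneity,
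$$(\ell+\bar Y)J(\pi)=\inf_{x>0}\big(\Gamma_\pi(x)+b(x)\big),\qquad b(x)=x\log(1-q+qe^{\ell/x})\ge0.$$
Since $b(u)\le1/\ell$, the infimum is at most $\Gamma_\pi(u)+1/\ell$.

For $x\le u$ we have $b(x)\ge\ell+x\log q\ge\ell(u-x)-\log\ell$. Hence, for $\sigma\in[0,L]$,
$$\sigma(u-x)\le b(x)+\frac{L\log\ell}\ell.$$
This inequality is trivial for $x>u$. Applying it to the attainable lines gives $(\ell+\bar Y)J^*\ge F(u)-L\log\ell/\ell$. Thus, in $\mathcal M_u$,
$$(\ell+\bar Y)\big(J^*-J(\pi)\big)\ge F(u)-\Gamma_\pi(u)-\frac{1+L\log\ell}\ell.\tag{8}$$

With probability at least $1-nq\ge1-1/\ell$, the learner sees no bonus. Conditional on this event, the law of its output does not depend on $u$. Regret is nonnegative, so its expectation is at least $1-1/\ell$ times its expectation under this common law. Integrate (8) over $\mu$. $\square$

### 3.2 Repeated Gamble

In this environment, the agent should either always gamble or never gamble, depending on the hidden bonus. A mixture can cover both cases with one coin toss. A Markov policy must toss a new coin at every step.

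**Theorem 2.** *For fixed $S,A,T,\alpha$,*
$$\frac L4\Big(1-3\sqrt{\frac L{T-1}}\Big)\le\liminf_{n\to\infty}\mathcal R_n(\Pi_{\rm M})\log n\le\limsup_{n\to\infty}\mathcal R_n(\Pi_{\rm M})\log n\le\frac L4.$$

*Proof.* The upper bound follows from Theorem 1, since $\hat\ell/\ell\to1$ and $D/\ell\to0$.

For the lower bound, put $k=L/(T-1)$. We may assume $k\le1$. The base MDP starts in the state *alive* and has an absorbing state *dead*. When the agent is alive, action 1 is a gamble. With probability $e^{-k}$ the agent survives and earns $k/2$, and otherwise it dies. All other actions keep it alive and earn nothing. Being alive after all $T-1$ steps earns a further $Y_0\ge2L$.

Never gambling makes the line $Y_0+Lx$ attainable. Always gambling makes the constant line $Y_0+L/2$ attainable. Let $F$ be their maximum.

Consider a Markov policy that gambles at time $t$ with probability $p_t$, and let $\bar p$ be the average of the $p_t$. Then
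$$\mathbb E\,e^{Y/u}\le e^{Y_0/u}\prod_t\Big(1+p_t\big(e^{k/(2u)-k}-1\big)\Big)+e^{L/(2u)}.$$
The product is at least $e^{-L}$. For $u\le1$, the second term is therefore at most $\zeta:=e^{3L/2-Y_0}$ times the first. Hence
$$\Gamma_\pi(u)\le Y_0+Lu+u(T-1)\bar p\big(e^{k/(2u)-k}-1\big)+\zeta.$$
Using $e^s-1\le s+s^2$ for $|s|\le1$, and dropping the term $-k$ from the exponent when $u=\sqrt k$, we obtain
$$F(1)-\Gamma_\pi(1)\ge\frac{\bar pL}2-\frac{Lk}4-\zeta,\qquad F(\sqrt k)-\Gamma_\pi(\sqrt k)\ge\frac{(1-\bar p)L}2-\frac{5L\sqrt k}4-\zeta.$$
With $\mu=\frac12(\delta_1+\delta_{\sqrt k})$, Lemma 6 applies with
$$v=\frac L4(1-3\sqrt k)-\zeta,\qquad\bar Y=Y_0+L/2.\tag{9}$$
Let $n\to\infty$ and then $Y_0\to\infty$. $\square$

**Remark.** Exactly optimizing the model that the data reveal can cost four times the upper bound in Theorem 2. Replace the prize $k/2$ by $\theta k$, with $\theta\in(0,1)$, and first remove the bonus. By (1), a finitely supported return has EVaR equal to its maximum only if that maximum has probability at least $\alpha$. Every optimal policy must therefore always gamble. Such a policy has $\Gamma_\pi(1)\le Y_0+\theta L+e^{L-Y_0}$. By (8), its regret in $\mathcal M_1$ is at least $((1-\theta)L-e^{L-Y_0}-o(1))/\log n$. This constant is arbitrarily close to $L$, although the two MDPs can be coupled to give the same data with probability at least $1-1/\log n$.

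### 3.3 Ladder of Lotteries

Given pairs $(y_i,\sigma_i)\in[0,L]^2$ for $i=1,\dots,N$, let lottery $i$ pay $6L+y_i$ with probability $e^{\sigma_i-L}$ and $0$ otherwise. The lotteries are offered in order. Action 1 accepts the current one, and other actions pass. The last lottery must be accepted. Acceptance leads to an absorbing success or failure state. This is a base MDP with three states whenever $N\le T-1$.

Every policy, including a history-dependent one, simply selects a lottery according to some probability vector $w$. The lines $6L+y_i+\sigma_ix$ are attainable, and we let $F$ be their maximum. For $u\le1$, failures contribute at most $1$ to $\mathbb E e^{Y/u}$, while successes contribute at least $e^{5L}$. Consequently,
$$F(u)-\Gamma_\pi(u)\ge\max_i(y_i+\sigma_iu)-u\log\sum_iw_ie^{y_i/u+\sigma_i}-e^{-5L}.\tag{10}$$

**Lemma 7.** *Suppose $T\ge\sqrt L+3$. There are lotteries and a measure $\mu$ satisfying the hypothesis of Lemma 6 for $\Pi_{\rm H}$, with $\bar Y=7L$ and $v=v(L)$. Here $v(L)\ge0.07$ for all $L\ge1$, and $v(L)\ge c_0(L)-o(1)$ as $L\to\infty$.*

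*Proof.* (Sketch) Two lotteries give the constant bound. For the sharp bound, the lotteries are tangents to a convex function whose curvature decays exponentially in $1/u$. A Gaussian integral shows that each lottery is nearly best on only a small part of the prior. The full proof is in Appendix A.3. $\square$

**Theorem 3.** *There is a function $\epsilon(L)$, tending to $0$ as $L\to\infty$, such that for all fixed $S,A$, $L\ge2$ and $T\ge\sqrt L+3$,*
$$c_0(L)-\epsilon(L)\le\liminf_{n\to\infty}\mathcal R_n(\Pi_{\rm H})\log n\le\limsup_{n\to\infty}\mathcal R_n(\Pi_{\rm mix})\log n\le c_0(L)+\epsilon(L).$$

*Proof.* Lemmas 6 and 7 bound the lower limit from below by $v(L)$. Theorem 1 bounds the upper limit by $c(L)$. Both depend only on $L$, and $\mathcal R_n(\Pi_{\rm H})\le\mathcal R_n(\Pi_{\rm mix})$. $\square$

### 3.4 Combination Lock

So far the horizon has been fixed as $n$ grows. If it is comparable to $\log n$, an unseen transition can hide more decisions than a policy can hedge.

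**Lemma 8.** *Let $s_0=\log(n\ell)$ and $D_0=(T-1)\log A$. If $\ell\ge4L$, then*
$$\mathcal R_n(\Pi_{\rm H})\ge\Big(1-\frac1\ell\Big)\Big(1-\frac2n\Big)\frac{LD_0}{s_0(s_0+D_0)}.$$

*Proof.* We hide a standard combination lock. The first transition enters it with probability $e^{-s_0}$. Inside, one secret sequence of $T-1$ actions earns return $1$, and a wrong action leads to an absorbing state. All other trajectories earn $0$.

Let $z(s)$ be the EVaR of a Bernoulli variable with mean $e^{-s}$, so that $J^*=z(s_0)$. With probability at least $1-1/\ell$, the learner never enters the lock. On that event, the law of its output does not depend on the secret. Averaged over a uniform secret, any fixed policy opens the lock with conditional probability $e^{-D_0}$. Concavity of EVaR in the law gives
$$\mathcal R_n(\Pi_{\rm H})\ge(1-1/\ell)\big(z(s_0)-z(s_0+D_0)\big).$$

Let $s\ge s_0$ and $q=e^{-s}$. By (1), $z=z(s)$ is the root in $(q,1)$ of $\mathrm{kl}(z,q)=L$, where $\mathrm{kl}$ is binary relative entropy. Since $zs-\log2\le\mathrm{kl}(z,q)\le zs$, we have $L/s\le z\le1/2$. Implicit differentiation gives
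$$-z'(s)=\frac{(z-q)/(1-q)}{\log\frac{z(1-q)}{q(1-z)}}\ge\frac{z-q}s\ge\frac L{s^2}(1-se^{-s})\ge\frac L{s^2}\Big(1-\frac2n\Big).$$
Integrate from $s_0$ to $s_0+D_0$. $\square$

**Theorem 4.** *There is a universal $C$ such that the following hold for $n\ge(SAT/\alpha)^C$, with universal implied constants. If $T\ge\sqrt L+3$, then*
$$\mathcal R_n(\Pi_{\rm H})\asymp\mathcal R_n(\Pi_{\rm mix})\asymp\frac1{\log n}\Big(\log(1+L)+L\min\Big\{1,\frac{T\log A}{\log n}\Big\}\Big).$$
*If $T\ge36L+1$, then $\mathcal R_n(\Pi_{\rm M})\asymp L/\log n$.*

*Proof.* For mixtures, Theorem 1 and $\hat\ell\ge\ell/2$ give
$$\frac{LD}{\hat\ell+D}\le2L\min\Big\{1,\frac{T\log A}\ell\Big\}+\frac{2L\log(2\ell^4)}\ell.$$
The last term is $O(\log(1+L))$, because $L\le\ell$ and $\log(1+t)/t$ is decreasing. This proves the first upper bound. The Markov upper bound follows from $D/(\hat\ell+D)\le1$.

For the lower bounds, $\ell\ge CL$ implies
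$$\frac{1+L\log\ell}\ell\le\frac{1+\log(CL)}C.$$
For large $C$, this is an arbitrarily small multiple of $\log(1+L)$. Lemma 7 gives $v(L)=\Omega(\log(1+L))$, so Lemma 6 yields the term $\log(1+L)/\ell$. Lemma 8 yields the other term, since $\ell\le s_0\le2\ell$ and $D_0\ge\frac12T\log A$. The larger of the two terms is at least half their sum.

Finally, if $T\ge36L+1$, then (9) with $Y_0=5L$ gives $v\ge L/11$. Lemma 6 yields the Markov lower bound. $\square$

**Remark.** Fix $S,A,\alpha$ and let $T\log A/\log n\to d\in(0,\infty)$. Theorem 1 and Lemma 8 place every limit point of $\mathcal R_n(\Pi_{\rm H})\log n$ between $Ld/(1+d)$ and $Ld/(1+d)+c(L)$.

## 4 Conclusion

For long fixed horizons, no change to the estimator, step sizes or exploration of a method with Markov output can bring its worst-case regret constant below approximately $L/4$. One random draw per episode lowers the constant to $\frac12\log\frac L{2\pi\log L}+o(1)$, and no further use of memory improves on this as $L\to\infty$. The gain shrinks to a constant factor once $T\log A$ reaches the order of $\log n$.

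These results have four limitations. (1) They are worst-case bounds whose hard instances depend on $n$, so they are compatible with faster rates for a fixed MDP. (2) The formula $c_0(L)$ is asymptotic in $\alpha$ and is not a numerical prediction at levels such as $0.01$. (3) The exact Markov constant for short horizons remains open. (4) Algorithm 1 is tabular and model-based, and we have analyzed only its sample cost.

## References

- M. Ahmadipour and A. Garivier. EVaR-optimal arm identification in bandits. arXiv:2510.04728, 2025.
- A. Ahmadi-Javid. Entropic value-at-risk: A new coherent risk measure. *Journal of Optimization Theory and Applications*, 2012.
- C. Chávez and Y. Li. Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795, 2026.
- J. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 2021.
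- A. Essakine and C. Vernade. Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717, 2026.
- D. Ganguly, S. Girotra, S. Sekhar and A. G. Joseph. Risk-seeking reinforcement learning via multi-timescale EVaR optimization. *Transactions on Machine Learning Research*, 2025.
- J. L. Hau, M. Petrik and M. Ghavamzadeh. Entropic risk optimization in discounted MDPs. *AISTATS*, 2023.
- R. Howard and J. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 1972.
- Y. Li. Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855, 2026.
- A. Marthe, S. Bounan, A. Garivier and C. Vernade. Efficient risk-sensitive planning via entropic risk measures. arXiv:2502.20423, 2025.
- D. Qiao, M. Yin, M. Min and Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*, 2022.
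- J. Rissanen. Fisher information and stochastic complexity. *IEEE Transactions on Information Theory*, 1996.
- Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.
- L. Xia, Z. Yu and P. Glynn. On the maximization of long-run reward CVaR for Markov decision processes. arXiv:2312.01586, 2023.

## A Proofs

### A.1 Proof of Lemma 1

Put $\Lambda=\log(4S^2ATn)$ and $\varepsilon=\eta/(6T)$, so that $m=2\Lambda/\varepsilon^2$. Condition on the layers before $t$. Let $\rho$ be the true probability that the policy chosen for $(t,s,a)$ reaches $s$ at time $t$. The number of visits to $s$ in its batch is binomial with mean $n_0\rho$. The number of transitions from $s$ to $s'$ is binomial with mean $n_0\rho P_t(s'|s,a)$.

There are at most $2S^2AT$ such counts. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ every count $X$ with conditional mean $\bar X$ satisfies
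$$|X-\bar X|\le\sqrt{2\bar X\Lambda}+\Lambda\le\varepsilon(\bar X+m).$$
If $X\ge m$, then $|X-\bar X|\le\varepsilon(X+\bar X)$, so $e^{-3\varepsilon}\le X/\bar X\le e^{3\varepsilon}$. If $X<m$, then $\bar X\le2m$.

For a kept transition, both counts are at least $m$. Its probability is therefore estimated within a factor $e^{\pm\eta/T}$. This proves the first claim, also for partial trajectories.

Now let $(t,s,a,s')$ be a transition that is not kept, and let $\pi$ be any policy. The probability that $\pi$ reaches $s$ at time $t$ along kept transitions is at most $e^\eta$ times its mass at $(t,s)$ in $\hat P$. That mass is at most the mass of the chosen policy, which is at most $e^\eta\rho$. So the probability that $(t,s,a,s')$ is the first transition not kept is at most
$$e^{2\eta}\rho P_t(s'|s,a)\le e^{2\eta}\,\frac{2m}{n_0}\le\frac{4m}{n_0}.$$
Summing over transitions proves the second claim. $\square$

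### A.2 Proof of Lemma 5

*Choice of the constant.* Put $\rho=L^{-1/8}$. Let $c_1>0$ solve
$$\sqrt{2\pi}\,\big(1-e^{-1/\rho^2}\big)^2e^{c_1}=\sqrt{\frac{\rho L}{c_1(1-e^{-2\rho})}}+\frac2{\rho(1-e^{-\rho})}.\tag{11}$$
As a function of $c_1$, the left side increases to infinity and the right side decreases from infinity. The solution is therefore unique and continuous in $L$. As $L\to\infty$, the equation reads
$$\sqrt{2\pi}\,e^{c_1}=(1+o(1))\sqrt{L/(2c_1)}+O(L^{1/4}).$$
Comparing the two sides at $c_0(L)\pm\varepsilon$, for any fixed $\varepsilon>0$, shows that $c_1=c_0(L)+o(1)$.

Set $c_2=\log(1+e^{c_1})$ and $c(L)=c_2+1/L$. Then $c(L)=c_0(L)+o(1)$. By continuity, $c(L)=O(\log(1+L))$ on $[1,\infty)$.

*A matrix game.* Let $K=\lceil L^2\rceil$. For $j=1,\dots,K$, put $x_j=j/K$ and $\beta_j=1/x_j$, and let $l_j(x)=y_j+\sigma_jx$ support $f$ at $x_j$. Define
$$\Delta_{ij}=\beta_i\big(f(x_i)-l_j(x_i)\big)=\beta_i(y_i-y_j)+\sigma_i-\sigma_j\ge0.$$
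Then
$$\Delta_{ij}+\Delta_{ji}=(\beta_i-\beta_j)(y_i-y_j).\tag{12}$$
In particular, $y_j$ is nondecreasing in $\beta_j$. Since $\beta_K=1$ and $\Delta_{K1}\ge0$, the range of the intercepts is $y_1-y_K\le\sigma_K-\sigma_1\le L$.

We claim that some probability vector $w^0$ satisfies
$$\sum_jw^0_je^{c_1\beta_i-\Delta_{ij}}\ge1\qquad\text{for all }i.\tag{13}$$
By the minimax theorem for matrix games, it suffices to show that every probability vector $\mu$ satisfies
$$E:=\sum_{i,j}\mu_i\mu_je^{c_1\beta_i-\Delta_{ij}}\ge1.$$
Pair the terms $(i,j)$ and $(j,i)$. The arithmetic–geometric mean inequality and (12) give
$$E\ge\sum_{i,j}\mu_i\mu_j\,e^{c_1(\beta_i+\beta_j)/2}\,e^{-(\beta_i-\beta_j)(y_i-y_j)/2}.\tag{14}$$

*Gaussian energy.* Let $h=\rho/c_1$. For $k\ge0$, define the block $I_k=\{i:kh\le\beta_i-1<(k+1)h\}$. Let $m_k=\mu(I_k)$, and let $L_k$ be the range of $y_i$ over $I_k$, with $L_k=0$ for an empty block. Monotonicity gives $\sum_kL_k\le L$.

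For $i\in I_k$, put
$$t_i=\tfrac12\Big(\sqrt{L_k/h}\;\beta_i+\sqrt{h/L_k}\;y_i\Big),$$
or $t_i=0$ if $L_k=0$. Within the block, the $t_i$ lie in an interval of length $\sqrt{hL_k}$, and $(\beta_i-\beta_j)(y_i-y_j)\le(t_i-t_j)^2$.

Let $\varphi$ be the density of $\mathcal N(0,1/2)$. It satisfies
$$e^{-(t-t')^2/2}=\sqrt{2\pi}\int\varphi(s-t)\varphi(s-t')\,ds,\qquad\int_{|s|>1/\rho}\varphi(s)\,ds\le e^{-1/\rho^2}.$$
The function $\sum_{i\in I_k}\mu_i\varphi(\cdot-t_i)$ thus has integral at least $m_k(1-e^{-1/\rho^2})$ over an interval of length $\sqrt{hL_k}+2/\rho$. By Cauchy–Schwarz,
$$\sum_{i,j\in I_k}\mu_i\mu_je^{-(t_i-t_j)^2/2}\ge\frac{\sqrt{2\pi}\,(1-e^{-1/\rho^2})^2\,m_k^2}{\sqrt{hL_k}+2/\rho}.$$

In (14), discard pairs from different blocks and use $c_1\beta_i\ge c_1+\rho k$ on $I_k$. Since $\sum_km_k=1$, another application of Cauchy–Schwarz gives
$$E\ge\frac{\sqrt{2\pi}\,(1-e^{-1/\rho^2})^2\,e^{c_1}}{\sum_{k\ge0}e^{-\rho k}\big(\sqrt{hL_k}+2/\rho\big)}.$$
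A third application gives $\sum_ke^{-\rho k}\sqrt{hL_k}\le\sqrt{hL/(1-e^{-2\rho})}$. The denominator is therefore at most the right side of (11). Hence $E\ge1$, which proves (13).

*All temperatures.* Add mass $e^{-c_1}$ to the coordinate $K$ of $w^0$ and normalize, obtaining $w$. Then $w_K\ge e^{-c_2}$. Let $H(x)=x\log\sum_jw_je^{l_j(x)/x}$. By (13),
$$H(x_i)\ge f(x_i)-c_1-x_i\log(1+e^{-c_1})\ge f(x_i)-c_2.$$
Also $H'(x)=\sum_jQ_j\sigma_j-\mathrm{KL}(Q\|w)\le L$, where $Q_j\propto w_je^{l_j(x)/x}$. For $x\le1$, comparison with the first grid point $x_i\ge x$ gives
$$H(x)\ge f(x_i)-c_2-L/K\ge f(x)-c(L).$$

Finally, let $x>1$. If $\sigma_K\ge c_2$, then $H(x)\ge y_K+(\sigma_K-c_2)x\ge f(1)-c_2$. If $\sigma_K<c_2$, then every line satisfies $l_j(x)\ge y_j\ge y_K=f(1)-\sigma_K>f(1)-c_2$, and so does $H(x)$. $\square$

### A.3 Proof of Lemma 7

We give two constructions and use the better one for each $L$.

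*Two lotteries.* Take $(y_1,\sigma_1)=(0,1)$ and $(y_2,\sigma_2)=(\frac12,0)$, and let $\mu$ be uniform on $\{1,\frac14\}$. Apart from the term $-e^{-5L}$, the right side of (10) at these two points equals
$$-\log\big(1-w_2(1-e^{-1/2})\big)\qquad\text{and}\qquad-\tfrac14\log\big(1-w_1(1-e^{-1})\big).$$
These are at least $0.39w_2$ and $0.158w_1$, respectively. Hence $v=0.079-e^{-5}>0.07$ is admissible.

*Many lotteries.* Let $L$ be large. Put
$$\lambda=\log L,\qquad B=\frac{\log\lambda}\lambda,\qquad L'=\frac L{1+B}.$$
For $b\in[0,B]$, define
$$\kappa(b)=\lambda L'e^{-\lambda b},\qquad y(b)=\int_0^b\kappa(s)\,ds,\qquad\sigma(b)=\int_b^B(1+s)\kappa(s)\,ds.$$
Then $L'\le\kappa\le\lambda L$, and $y(b),\sigma(b)\in[0,L]$.

The function $\Psi(b)=(1+b)y(b)+\sigma(b)$ satisfies $\Psi'=y$ and $\Psi''=\kappa$. Write $\Delta(b,b')=\Psi(b)-\Psi(b')-(b-b')\Psi'(b')$ for its Bregman divergence. Then
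$$(1+b)y(b')+\sigma(b')=\Psi(b)-\Delta(b,b').$$

Take $N=\lceil\sqrt L\rceil+1\le T-1$ equally spaced points $b_i$ from $0$ to $B$, and use the lotteries $(y(b_i),\sigma(b_i))$. Uniformly in $b$,
$$\min_i\Delta(b,b_i)\le\frac{\lambda L}2\cdot\frac{B^2}L=\frac{(\log\lambda)^2}{2\lambda}=o(1).$$
For a probability vector $w$, put $d(b)=-\log\sum_iw_ie^{-\Delta(b,b_i)}$. At $u=1/(1+b)$, inequality (10) becomes
$$F(u)-\Gamma_\pi(u)\ge\frac{d(b)}{1+b}-o(1).\tag{15}$$

Let $\nu$ be the probability measure on $[0,B]$ with density $\lambda e^{-\lambda b}/(1-1/\lambda)$, and abbreviate $c_0=c_0(L)$. We claim that, uniformly in $b'\in[0,B]$,
$$\int e^{c_0(1+b)-\Delta(b,b')}\,\nu(db)\le1+o(1).\tag{16}$$
Since $c_0\le\lambda/2$, the left side is at most
$$\frac{e^{c_0}\lambda}{1-1/\lambda}\int_0^Be^{-\lambda b/2-\Delta(b,b')}\,db.$$
Put $\omega=L^{-1/4}$. When $|b-b'|\le\omega$,
$$e^{-\lambda b/2}\le e^{\lambda\omega/2}e^{-\lambda b'/2},\qquad\Delta(b,b')\ge\tfrac12e^{-\lambda\omega}\kappa(b')(b-b')^2.$$
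When $|b-b'|>\omega$, we have $\Delta(b,b')\ge L'\omega^2/2$. The last integral is therefore at most
$$e^{\lambda\omega}e^{-\lambda b'/2}\sqrt{\frac{2\pi}{\kappa(b')}}+e^{-L'\omega^2/2}=(1+o(1))\sqrt{\frac{2\pi}{\lambda L}}.$$
Since $e^{c_0}\lambda\sqrt{2\pi/(\lambda L)}=1$, this proves (16).

Average (16) over $b'=b_i$ with weights $w_i$, and apply Jensen's inequality. Uniformly in $w$, this gives
$$\int d(b)\,\nu(db)\ge c_0Z-o(1),\qquad Z:=\int(1+b)\,\nu(db)\ge1.$$
Let $\mu$ be the law of $u=1/(1+b)$ when $b$ has law $(1+b)\nu(db)/Z$. By (15), every policy satisfies
$$\int(F-\Gamma_\pi)\,d\mu\ge\frac1Z\int d(b)\,\nu(db)-o(1)\ge c_0(L)-o(1).\qquad\square$$
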